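# The k-piece γ-conditions on Riemannian manifolds: strictness and optimal comparison

Claude

*Autonomous unpublished manuscript*

The $k$-piece γ-conditions of Li and Wang for vector fields on complete Riemannian manifolds are compared. They are shown to be pairwise inequivalent in every dimension at least two. The best bound that the $k$-piece condition gives along broken geodesics with arbitrarily many pieces is determined exactly, over manifolds of all dimensions. It is independent of $k$, and it is finite precisely for lengths below $(1-\sqrt2/2)/\gamma$. As an application of the upper estimates, the α-theorem for Newton's method is proved with the constant $3-2\sqrt2$ under the one-piece condition alone.

*Keywords:* Newton's method; Riemannian manifold; γ-condition; broken geodesic; holonomy.

## 1. Introduction

Affine invariant convergence theorems for Newton's method measure the second derivative of an operator against its first derivative at one fixed point. A typical hypothesis is the γ-condition of Wang & Han (1997), which grew out of the point estimates of Smale (1986). The theorems of Kantorovich and Smale were carried over to Riemannian manifolds by Ferreira & Svaiter (2002) and Dedieu *et al.* (2003). On a manifold the two derivatives lie in different spaces, so a path has to be chosen along which to compare them.

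Li & Wang (2006) chose broken geodesics. Let $X$ be a vector field with $\mathrm DX(q_0)$ invertible. For a curve $c$ from $q_0$ to $q$, let $l(c)$ be its length and $P_c$ the parallel transport back to $q_0$, and write

$$T_c=\mathrm DX(q_0)^{-1}P_c\,\mathrm D^2X(q).$$

The *$k$-piece γ-condition* in the ball $\mathbf B(q_0,r)$ requires that

$$\|T_c\|\le \frac{2\gamma}{(1-\gamma l(c))^3} \tag{1.1}$$

whenever $c$ consists of $k$ minimizing geodesics and $l(c)<r$. Their α-theorem reads as follows, where $\mathbf r_{q_0}$ is the injectivity radius and $r_1$ is defined in Section 6.

**THEOREM 1.1** (Li & Wang, 2006, Theorem 4.1) Let $\beta=\|\mathrm DX(q_0)^{-1}X(q_0)\|$ satisfy $\beta\le(2-\sqrt2)\mathbf r_{q_0}$ and $\beta\gamma\le3-2\sqrt2$. If the two-piece γ-condition holds in $\mathbf B(q_0,r_1)$, then Newton's method started at $q_0$ converges to a zero of $X$.

Their two local theorems use one piece and three pieces, respectively. Later work keeps this pattern. The semilocal theorems of Alvarez *et al.* (2008) and Li & Wang (2008) use two pieces. Bittencourt & Ferreira (2015) use two pieces for a Kantorovich theorem and three for its robust version. Each condition trivially implies those with fewer pieces. As far as we know, the opposite direction has not been examined.

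This paper asks what the $k$-piece condition says about paths with more than $k$ pieces. We first show that it does not imply the $(k+1)$-piece condition, for any $k$ and in any dimension at least two (Theorem 4.1).

Our main result, Theorem 5.1, measures the loss exactly. Put $\psi(u)=1-4u+2u^2$, and let $0<\ell<r<1/\gamma$ and $u=\gamma\ell$. Take the supremum over complete manifolds of all dimensions, over all fields satisfying the $k$-piece γ-condition in $\mathbf B(q_0,r)$, and over all broken geodesics from $q_0$ of length at most $\ell$. Then, **for every $k\ge1$**,

$$\sup\|T_c\|=\begin{cases}\dfrac{2\gamma(1-u)}{\psi(u)^2}, & u<1-\frac{\sqrt2}{2},\\[2mm] +\infty, & u\ge1-\frac{\sqrt2}{2}.\end{cases} \tag{1.2}$$

Thus one piece already controls every sufficiently short path, and in the worst case no finite number of pieces controls it any better. In particular, the bound (1.1), which holds on all broken geodesics when all the conditions are imposed together, is not approached as $k\to\infty$. For $u>1-\sqrt2/2$ the supremum is already infinite in dimension four.

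Newton's method does not suffer this loss. Theorem 6.1 shows that Theorem 1.1 holds, with the same constant $3-2\sqrt2$, under the one-piece condition and without the restriction involving $\mathbf r_{q_0}$. That restriction is already absent from the two-piece theorem of Bittencourt & Ferreira (2015); the improvement is in the number of pieces.

The upper estimates come from the quantity $\mathrm DX(q)^{-1}\mathrm D^2X(q)$, which involves no path. It is an infinitesimal form of the affine invariant Lipschitz conditions of Deuflhard & Heindl (1979), and we integrate it as in the theory of self-concordant functions (Nesterov & Nemirovskii, 1994). Most of the work lies in the lower estimates. We place a small holonomy in a thin tube around a polygon that no $k$ geodesics can follow for long, and we amplify it by an ill-conditioned $\mathrm DX(q_0)$.

## 2. Notions and preliminaries

Throughout, $M$ is a smooth, connected, complete Riemannian manifold with distance $d$ and Levi-Civita connection $\nabla$, and $X$ is a $C^2$ vector field. We write $\mathrm DX\,v=\nabla_vX$ and $\mathrm D^2X(v',v)=(\nabla_v\mathrm DX)v'$. Linear and bilinear maps carry their operator norms.

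Fix $q_0\in M$ such that $A=\mathrm DX(q_0)$ is invertible. For a piecewise smooth curve $c$ from $q_0$ to $q$, set

$$T_c=A^{-1}P_c\,\mathrm D^2X(q),\qquad U_c=A^{-1}P_c\,\mathrm DX(q)P_c^{-1}.$$

A *$k$-piece geodesic* is a curve starting at $q_0$ and made of $k$ minimizing geodesics, some of which may be constant. A *broken geodesic* is a $k$-piece geodesic for some $k$.

**DEFINITION 2.1** (Li & Wang, 2006) Let $\gamma,r>0$ and $\gamma r\le1$. The field $X$ satisfies the $k$-piece γ-condition at $q_0$ in $\mathbf B(q_0,r)$ if (1.1) holds for every $k$-piece geodesic $c$ with $l(c)<r$.

Multiplying the metric by $\gamma^2$ reduces any statement about these conditions to the case $\gamma=1$.

We use the majorizing function of Wang (1999),

$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},$$

in which the constant $\beta$ plays no role before Section 6. Put $u_*=1-\sqrt2/2$ and $g=1+h'$. Then

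$$g(t)=\frac1{(1-\gamma t)^2}-1,\qquad g'(t)=h''(t)=\frac{2\gamma}{(1-\gamma t)^3},\qquad h'(t)=-\frac{\psi(\gamma t)}{(1-\gamma t)^2}.$$

On $[0,u_*/\gamma)$ we have $h'<0$, and the function $\omega=h''/|h'|$ is increasing, with

$$\exp\int_s^t\omega=\frac{h'(s)}{h'(t)}. \tag{2.1}$$

Given a piecewise smooth curve $c$, let $\Pi(s)$ be the parallel transport from $c(s)$ back to its initial point, and let $B(s)=\Pi(s)\mathrm DX(c(s))\Pi(s)^{-1}$. The definition of the covariant derivative gives

$$(\Pi X(c))'=B\,\Pi c',\qquad B'=\Pi\,\mathrm D^2X(c)(\Pi^{-1}\cdot\,,c'). \tag{2.2}$$

## 3. Estimates along arbitrary curves

In this section $X$ satisfies the one-piece γ-condition at $q_0$ in $\mathbf B(q_0,r)$, and $\bar r=\min\{r,u_*/\gamma\}$.

**LEMMA 3.1** If $t=d(q_0,q)<\bar r$, then $\mathrm DX(q)$ is invertible and

$$\|\mathrm DX(q)^{-1}\mathrm D^2X(q)\|\le\omega(t).$$

*Proof.* Let $c$ be a minimizing geodesic from $q_0$ to $q$. By (1.1) and (2.2),

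$$\|U_c-I\|\le\int_0^th''=g(t)<1.$$

Hence $U_c$ is invertible and $\|U_c^{-1}\|\le1/|h'(t)|$, as in Li & Wang (2006, Lemma 2.3). It remains to note that $\mathrm DX(q)^{-1}\mathrm D^2X(q)=P_c^{-1}U_c^{-1}T_c$. □

**LEMMA 3.2** Let $0\le s_0<s_1<\bar r$, and let $c:[s_0,s_1]\to M$ be piecewise smooth with $\|c'\|\le1$ and $d(q_0,c(s))\le s$. Then $\|B(s)^{-1}B'(s)\|\le\omega(s)$. Moreover, for $s\le t$,

$$\max\big\{\|B(s)^{-1}B(t)-I\|,\ \|B(t)^{-1}B(s)-I\|\big\}\le\frac{h'(s)}{h'(t)}-1.$$

*Proof.* The first assertion follows from (2.2), Lemma 3.1 and the monotonicity of $\omega$. Put $\Theta=B^{-1}B'$ and $V(t)=B(s)^{-1}B(t)$. Then $V(s)=I$, $V'=V\Theta$ and $(V^{-1})'=-\Theta V^{-1}$. The Picard series of these equations show that $V(t)$ and $V(t)^{-1}$ differ from $I$ by at most $\exp(\int_s^t\omega)-1$. Now use (2.1). □

**THEOREM 3.1** Let $c$ be any piecewise smooth curve from $q_0$ with $l(c)<\bar r$, and let $u=\gamma l(c)$. Then

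$$\|U_c^{-1}\|\le\frac{(1-u)^2}{\psi(u)},\qquad \|U_c-I\|\le\frac{u(2-u)}{\psi(u)},\qquad \|T_c\|\le\frac{2\gamma(1-u)}{\psi(u)^2}. \tag{3.1}$$

*Proof.* Parametrize $c$ by arc length on $[0,l]$, so that $U_c=B(0)^{-1}B(l)$. Lemma 3.2 gives the first two inequalities, and also $\|U_c\|\le1/|h'(l)|$. If $q=c(l)$, then

$$T_c=U_cP_c\,\mathrm DX(q)^{-1}\mathrm D^2X(q).$$

Lemma 3.1 therefore gives $\|T_c\|\le h''(l)/h'(l)^2$, which is the third inequality. □

## 4. Strictness of the hierarchy

In the constructions of this section and the next we take $\gamma=1$. We begin with the planar configuration on which they are based.

Fix $0<\ell<1$ and a partition $0=t_0<t_1<\dots<t_{K+1}=\ell$, with $K\ge1$ and smallest spacing $\Delta$. For $0<\varrho\le1$, let $p$ be the piecewise affine function interpolating $\varrho t^2$ at the points $t_i$. Its graph $\Sigma$ is a polygon with $K+1$ edges and length $\ell+O(\varrho)$.

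Call a scalar- or matrix-valued function $\varphi$ *admissible* if it is smooth with compact support in $\bigcup_{i=1}^K(t_i,t_{i+1})$. In particular, $\varphi$ vanishes over the first edge. Fix a smooth function $\zeta:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\zeta(0)=1$. For admissible $\varphi$ and $0<\tau\le\varrho\Delta^2$, put

$$\varphi_\tau(x)=\varphi(x_1)\,\zeta\!\left(\frac{x_2-p(x_1)}{\tau}\right),\qquad \kappa(\varphi)=\max_{1\le i\le K}\int_{t_i}^{t_{i+1}}\|\varphi\|.$$

The function $\varphi_\tau$ is smooth on $\mathbb R^2$ and has compact support.

**LEMMA 4.1** Let $C_1=2K\max\|\varphi\|/(\varrho\Delta^2)$. Every straight segment $L\subset\mathbb R^2$ satisfies

$$\int_L\|\varphi_\tau\|\,|\mathrm dx_1|\le\kappa(\varphi)+C_1\tau.$$

If $L$ lies on a line through the origin, the term $\kappa(\varphi)$ can be omitted.

*Proof.* We may suppose that $L$ has a finite slope $m$. On $(t_i,t_{i+1})$ we have

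$$p(t)=m_it-\varrho t_it_{i+1},\qquad m_i=\varrho(t_i+t_{i+1}).$$

If $|m-m_i|\ge\varrho\Delta^2$, then the set of $x_1\in(t_i,t_{i+1})$ over which $L$ meets the support of $\varphi_\tau$ has measure at most $2\tau/(\varrho\Delta^2)$. Distinct slopes $m_i$ differ by at least $2\varrho\Delta$. Hence at most one index fails this inequality, and that index contributes at most $\kappa(\varphi)$.

Suppose now that the line $x_2=mx_1$ meets the support over $(t_i,t_{i+1})$, where $i\ge1$. Then $|(m-m_i)x_1+\varrho t_it_{i+1}|\le\tau$ for some $x_1\in(0,1)$. Since $t_it_{i+1}\ge2\Delta^2$, this forces $|m-m_i|\ge\varrho\Delta^2$, so there is no exceptional index. □

**THEOREM 4.1** Let $m\ge2$, $k\ge1$ and $\gamma r\le1$. There are a complete smooth metric on $\mathbb R^m$ and a smooth field $X$ with $X(0)=0$ that satisfies the $k$-piece γ-condition at $0$ in $\mathbf B(0,r)$, but not the $(k+1)$-piece γ-condition.

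*Proof.* It suffices to treat $m=2$. In higher dimensions, take the product with a Euclidean space carrying the identity field. A $k$-piece geodesic of the product projects to a $k$-piece geodesic of no greater length and with the same $\|T_c\|$.

Fix $0<\ell<r$ and take $K=k$. Let $\varphi\ge0$ be admissible, with the same integral $\kappa>0$ over each of the $k$ intervals, and put $a=\varphi_\tau$. Let $\theta$ be an admissible function equal to $1$ near the support of $\varphi$. Define

$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad v=\tfrac1{\sqrt2}(1,1),\qquad \Phi(s)=|(I+sE)v|.$$

The function $\Phi$ is strictly increasing on $[0,\infty)$, and $\Phi(s)\le\Phi(|s|)$. Choose $\nu$ such that

$$\nu\,\Phi((k-1)\kappa)<h''(\ell)<\nu\,\Phi(k\kappa). \tag{4.1}$$

Let $\mathbb D$ be a disc of radius $\eta$ about the endpoint $q$ of $\Sigma$, small enough that $x_1>\max\operatorname{supp}\theta$ on $\mathbb D$. Let $f$ be a smooth function supported in $\mathbb D$ whose Hessian has maximal norm $\nu$, attained at $q$. Such a function is obtained by translating and rescaling any bump function. Set

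$$Y(x)=\big(x_1,\ x_2-\theta(x_1)p(x_1)\big)+f(x)v.$$

Consider $Y$ as a section of the trivial bundle over the flat plane, with connection $\mathrm d+aE\,\mathrm dx_1$. Transport back along a curve $c$ is then

$$G_c=I+\Big(\int_ca\,\mathrm dx_1\Big)E.$$

The second covariant derivative of $Y$ is

$$\mathrm D_0^2Y(\xi',\xi)=\partial_\xi\partial_{\xi'}Y+\big[(\partial_\xi a)\xi_1'Y_2+a\xi_1'\,\partial_\xi Y_2+a\xi_1\,\partial_{\xi'}Y_2\big]e_1 .$$

On the support of $a$ we have $|Y_2|\le\tau$, so the bracket is $O(\|\varphi\|_{C^1})$ uniformly in $\tau$ and $\varrho$. Also $\|\theta p\|_{C^2}=O(\varrho)$. We may therefore take $\varphi$, and then $\varrho$, so small that

$$k\kappa\le\tfrac12,\qquad \|\mathrm D_0^2Y\|\le\tfrac12\ \text{ outside }\mathbb D.$$

In $\mathbb D$ we have $\mathrm D_0^2Y=v\,\mathrm D^2f$. By (4.1), we can decrease $\varrho$, and then $\eta$ and $\tau$, so that $l(\Sigma)<r$, $kC_1\tau\le\frac12$ and

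$$\nu\,\Phi((k-1)\kappa+kC_1\tau)<h''(\ell-\eta),\qquad h''(l(\Sigma))<\nu\,\Phi(k\kappa). \tag{4.2}$$

We now realize this model by a metric. Put $F(x)=\int_{-\infty}^{x_2}a(x_1,s)\,\mathrm ds$ and

$$\mathrm ds_\varepsilon^2=(1+\varepsilon F)^2\mathrm dx_1^2+\mathrm dx_2^2 .$$

This metric dominates the Euclidean one and tends to it uniformly, with all derivatives, as $\varepsilon\to0$. In the orthonormal frame $(1+\varepsilon F)^{-1}\partial_1,\ \partial_2$, its connection is $\mathrm d+\varepsilon a(E-E^{\mathsf T})\mathrm dx_1$.

Let $X$ have components $AY$ in this frame, where $A=\operatorname{diag}(1,1/\varepsilon)$. Then $X(0)=0$, $\mathrm DX(0)=A$ and

$$A^{-1}\varepsilon(E-E^{\mathsf T})A=E-\varepsilon^2E^{\mathsf T}.$$

Consequently, uniformly over curves $c$ from $0$ of length at most $1$,

$$T_c=G_c\,\mathrm D_0^2Y+o(1)\qquad(\varepsilon\to0),$$

where $\mathrm D_0^2Y$ is evaluated at the endpoint of $c$. Moreover, geodesics of length at most $1$ are uniformly $C^1$-close to straight segments.

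Let $c$ be a $k$-piece geodesic with $l(c)<r$. Lemma 4.1 gives

$$\Big|\int_ca\,\mathrm dx_1\Big|\le(k-1)\kappa+kC_1\tau+o(1).$$

If $c$ ends outside $\mathbb D$, then $\|T_c\|\le1+o(1)$, whereas $h''\ge2$. If it ends in $\mathbb D$, then $l(c)\ge\ell-\eta$ and the first inequality of (4.2) applies. Thus the $k$-piece condition holds for small $\varepsilon$.

Finally, join the consecutive vertices of $\Sigma$ by minimizing geodesics. The resulting $(k+1)$-piece geodesic tends to $\Sigma$, and $\int_\Sigma a\,\mathrm dx_1=k\kappa$. Along it, $\|T_c\|\to\nu\Phi(k\kappa)$. By the second inequality of (4.2), it violates (1.1) for small $\varepsilon$. □

## 5. Optimality of the estimates

To reach the bound (3.1), we need a field that is nearly extremal along the whole polygon, and a holonomy that grows exponentially. This requires further dimensions.

Write $y=(x,w)\in\mathbb R^2\times\mathbb R^n$. Fix $0<b<1$ and an $n\times n$ matrix $Q$ with $\|Q\|\le1$. For $|y|<1$, define

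$$Y(y)=w-b\left(\frac1{(1-x_1)^2+|w|^2}-1\right)Qw,\qquad W(t)=I-bg(t)Q .$$

Then $Y(y)-W(x_1)w$ is smooth and vanishes to third order on $\{w=0\}$.

**LEMMA 5.1** The Euclidean second derivative satisfies $\|\mathrm D^2Y(y)\|\le b\,h''(|y|)$.

*Proof.* For $j\ge2$, the map

$$Y_j(y)=\operatorname{Im}\big((x_1+\mathrm i|w|)^j\big)\frac{w}{|w|}$$

is a homogeneous polynomial of degree $j$, and $|Y_j(y)|\le|y|^j$. Summing the geometric series gives $Y=w-bQ\sum_{j\ge2}Y_j$.

By a theorem of Banach (1938), a symmetric multilinear map on a real Hilbert space has the same norm as its restriction to the diagonal. Hence $\|\mathrm D^2Y_j(y)\|\le j(j-1)|y|^{j-2}$. These bounds sum to $h''(|y|)$. □

**PROPOSITION 5.1** Let $0<\ell<r<1$ and $k\ge1$, and fix a partition as in Section 4. Let $C$ be an admissible function whose values are strictly lower triangular $n\times n$ matrices. Suppose that

$$\|-bg'(t)Q+C(t)W(t)\|\le bg'(t)\qquad(0\le t\le\ell) \tag{5.1}$$

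and

$$b\,\mathrm e^{(k-1)\kappa(C)}<1. \tag{5.2}$$

Let $G$ solve $G'=GC$ with $G(0)=I$.

Then, for every $\varepsilon>0$, there are a complete smooth metric on $\mathbb R^{n+2}$ and a smooth field $X$ with $X(0)=0$ such that the following hold. The field $X$ satisfies the $k$-piece γ-condition at $0$ in $\mathbf B(0,r)$ with $\gamma=1$. Some $(K+1)$-piece geodesic $c$ with $l(c)\le\ell+\varepsilon$ satisfies

$$\|T_c\|\ge bh''(\ell)\|G(\ell)Q\|-\varepsilon,\qquad \|U_c-I\|\ge\|G(\ell)W(\ell)-I\|-\varepsilon. \tag{5.3}$$

*Proof.* Four small parameters are chosen in the order $\varrho,\ \tau,\ 1/\lambda,\ \delta$. The constant in a term $O(\cdot)$ of one parameter may depend on the earlier parameters, but not on the later ones. We write $o(1)$ for a quantity that can be made uniformly as small as we wish by these successive choices.

*Step 1: the metric.* Let $N=C_\tau$ and $\Lambda=\operatorname{diag}(\lambda^{n-1},\dots,\lambda,1)$, and define the skew-symmetric matrix function

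$$\Omega=\Lambda N\Lambda^{-1}-(\Lambda N\Lambda^{-1})^{\mathsf T}.$$

Since $N$ is strictly lower triangular,

$$\|\Omega\|_{C^2}=O(1/\lambda),\qquad \Lambda^{-1}\Omega\Lambda=N+O(1/\lambda). \tag{5.4}$$

Choose a smooth function $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $0$ and to $0$ for $|w|\ge\delta$, with

$$|w|\,|\nabla\chi|+|w|^2\|\nabla^2\chi\|\le\delta. \tag{5.5}$$

One may take a fixed smooth step function of $L^{-1}\log(\delta/|w|)$, with $L$ large. Put $f(x,w)=\chi(w)\Omega(x)w$, and consider the connection-type metric

$$\mathrm ds^2=|\mathrm dx|^2+\big|\mathrm dw+f\,\mathrm d|x|\big|^2 .$$

It is Euclidean outside the compact set $\mathcal K=\operatorname{supp}N\times\{|w|\le\delta\}$, so it is complete. The set $\mathcal K$ avoids $\{x=0\}$ and lies in $\{|y|<r\}$.

Let $e=x/|x|$, let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and write $\xi_e=\langle\xi,e\rangle$. On $\operatorname{supp}N$ we have $e=e_1+O(\varrho)$. We identify $v=(\xi,\eta)\in\mathbb R^2\times\mathbb R^n$ with the tangent vector

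$$\partial_v=\xi\cdot\partial_x+(\eta-\xi_ef)\cdot\partial_w .$$

This identification is an isometry, and all components below refer to it. Since $\langle f,w\rangle=0$, the function $|y|$ is $1$-Lipschitz. Hence a curve $c$ starting at $0$ stays in $\{|y|\le l(c)\}$.

*Step 2: the connection.* Let $f^+$ and $f^-$ be the symmetric and skew-symmetric parts of

$$f_w=\chi\Omega+(\Omega w)\otimes\nabla\chi,$$

and let $z=\chi\,(\partial_{Je}\Omega)w$, where $\partial_{Je}$ denotes differentiation in $x$ in the direction $Je$. For constant $v$ and $v'=(\xi',\eta')$, direct differentiation gives

$$[\partial_v,\partial_{v'}]=\big(0,\ \langle J\xi,\xi'\rangle z+\xi_ef_w\eta'-\xi'_ef_w\eta\big).$$

The Levi-Civita connection is $\nabla_v=\partial_v+\Gamma(v)$, where

$$\begin{aligned}\Gamma(v)v'=\Big(&\langle f^+\eta,\eta'\rangle e-\tfrac12\langle z,\eta'\rangle J\xi-\tfrac12\langle z,\eta\rangle J\xi',\\ &\xi_ef^-\eta'-\xi'_ef^+\eta+\tfrac12\langle J\xi,\xi'\rangle z\Big).\end{aligned} \tag{5.6}$$

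Indeed, this $\Gamma(v)$ is skew-symmetric, and $\Gamma(v)v'-\Gamma(v')v$ equals the bracket above. By (5.5), on $\mathcal K$ we have

$$\Gamma(v)=\chi\xi_e(0\oplus\Omega)+\Gamma_1(v),\qquad \|\Gamma_1\|+|w|\,\|\partial\Gamma_1\|=O(\delta), \tag{5.7}$$

where $\partial$ stands for the first derivatives $\partial_v$ with $|v|\le1$. Outside $\mathcal K$ we have $\Gamma=0$.

*Step 3: the field.* For $|y|\le r$, let

$$X=Z+V,\qquad Z=(Jx,0),\qquad V=(0,\Lambda Y),$$

and extend $X$ smoothly to $\mathbb R^{n+2}$. Then $X(0)=0$, $A=\mathrm DX(0)=J\oplus\Lambda$ and $\|A^{-1}\|=1$. We claim that

$$\|A^{-1}\mathrm D^2X(y)\|\le b\,h''(|y|)+o(1)\qquad(|y|\le r). \tag{5.8}$$

Outside $\mathcal K$ we have $A^{-1}\mathrm D^2X=(0,\mathrm D^2Y)$, and Lemma 5.1 applies. On $\mathcal K$ we use the formula $\nabla_vR=\partial_vR+[\Gamma(v),R]$, valid for any field of endomorphisms $R$.

Since $Z$ is orthogonal to $(e,0)$, the terms containing $f^\pm$ drop out of $\Gamma(v)Z$. Thus (5.6) gives

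$$\mathrm DZ\,v=(J\xi,0)+\tfrac12|x|\big(\langle z,\eta\rangle e,\ \xi_ez\big).$$

Here $z=O(\delta)$ and $\partial z=O(1/\lambda)+O(\delta)$. Also $J\oplus0$ commutes with $0\oplus\Omega$. It follows that

$$\mathrm D^2Z=O(1/\lambda)+O(\delta). \tag{5.9}$$

Next put

$$H=\Lambda W(x_1),\qquad \mathcal H(\xi)=\xi_1\partial_{x_1}H+\chi\xi_e[\Omega,H].$$

The field $V$ differs from $(0,Hw)$ by a term vanishing to third order at $w=0$. From $\mathrm DV\,v'=\partial_{v'}V+\Gamma(v')V$ and (5.7), we obtain

$$\mathrm DV\,v'=\big(0,\ H\eta'+\mathcal H(\xi')w\big)+R_1v',\qquad \|R_1\|+\|\partial R_1\|=O(\delta).$$

The bound on $\partial R_1$ holds because $\partial\Gamma_1$ is multiplied by $V=O(|w|)$.

Differentiate once more, using $\partial_vw=\eta+O(\delta)$ and $|w|\,|\partial_v\chi|=O(\delta)$. The commutator $[\Gamma(v),\mathrm DV]$ equals $\chi\xi_e(0\oplus[\Omega,H])+O(\delta)$. Therefore

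$$\mathrm D^2V(v',v)=\big(0,\ \mathcal H(\xi)\eta'+\mathcal H(\xi')\eta\big)+O(\delta). \tag{5.10}$$

By (5.4),

$$\Lambda^{-1}\mathcal H(\xi)=\xi_1\big(-bg'(x_1)Q+\chi N(x)W(x_1)\big)+O(\varrho)+O(1/\lambda).$$

The matrix in parentheses is a convex combination of $-bg'Q$ and $-bg'Q+CW$. By (5.1), its norm is at most $bg'(x_1)\le bh''(|y|)$. Since

$$|\xi||\eta'|+|\xi'||\eta|\le|v||v'|,$$

the estimates (5.9) and (5.10) prove (5.8).

*Step 4: the $k$-piece condition.* For a curve $c$ from $0$, put $G_c=A^{-1}P_cA$, so that $T_c=G_cA^{-1}\mathrm D^2X$. Along the curve, this matrix solves $G_c'=G_cA^{-1}\Gamma(c')A$. By (5.4) and (5.7),

$$A^{-1}\Gamma(v)A=\chi\xi_1(0\oplus N)+o(1). \tag{5.11}$$

For $l(c)\le1$, it follows that

$$\|G_c\|\le\exp\Big(\int_c\|N\|\,|\mathrm dx_1|+o(1)\Big).$$

Along a unit speed geodesic we have $\dot x=\xi$ and $\dot v=-\Gamma(v)v$, so (5.7) gives $\ddot x=O(\delta)$. The projection to the $x$-plane of a geodesic of length at most $1$ is therefore within $O(\delta)$, in $C^1$, of the affine motion with the same initial data.

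The function $N$ is Lipschitz and is fixed before $\delta$, so Lemma 4.1 applies to these projections up to an error $O(\delta)$. The first piece of a $k$-piece geodesic contributes $o(1)$ to the integral. Each of the other pieces contributes at most $\kappa(C)+o(1)$. Together with (5.8), this yields

$$\|T_c\|\le\big(b\,\mathrm e^{(k-1)\kappa(C)}+o(1)\big)h''(l(c))\qquad(l(c)<r).$$

By (5.2), the $k$-piece condition holds.

*Step 5: the polygon.* Let $c=\Sigma\times\{0\}$. The projection onto the $x$-plane does not increase lengths, and it is isometric on $\{w=0\}$. Hence the edges of $c$ are minimizing geodesics, and $l(c)=\ell+O(\varrho)$.

On $c$ we have $\chi=1$ and $N=C(x_1)$. By (5.11), $G_c=(I\oplus G(\ell))+o(1)$. By (5.4) and (5.7), $P_c=I+o(1)$. The endpoint of $c$ lies outside $\mathcal K$, and there

$$A^{-1}\mathrm DX=I\oplus W(\ell),\qquad A^{-1}\mathrm D^2X\big((e_1,0),(0,\eta)\big)=\big(0,-bh''(\ell)Q\eta\big).$$

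Since $T_c=G_cA^{-1}\mathrm D^2X$ and $U_c=G_cA^{-1}\mathrm DX\,P_c^{-1}$, the inequalities (5.3) follow. □

We can now prove the main theorem, for an arbitrary $\gamma>0$.

**THEOREM 5.1** Let $k\ge1$, $0<\ell<r<1/\gamma$ and $u=\gamma\ell$. Take suprema over all complete manifolds $M$, all fields $X$ satisfying the $k$-piece γ-condition at $q_0$ in $\mathbf B(q_0,r)$, and all broken geodesics $c$ from $q_0$ with $l(c)\le\ell$.

(i) If $u<u_*$, then

$$\sup\|T_c\|=\frac{2\gamma(1-u)}{\psi(u)^2},\qquad \sup\|U_c-I\|=\frac{u(2-u)}{\psi(u)}.$$

(ii) If $u\ge u_*$, then $\sup\|T_c\|=\infty$. If $u>u_*$, this remains true when $M$ is restricted to dimension four.

The suprema are unchanged if $X$ is required to be smooth and to vanish at $q_0$. For $k=1$ they are unchanged if $c$ is required to have two pieces.

*Proof.* Take $\gamma=1$. The upper bounds in (i) follow from Theorem 3.1, since the right-hand sides of (3.1) increase with $u$.

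For the lower bounds, let $0<\ell'<\ell$. Suppose that $C_0$ is smooth and strictly lower triangular on $[0,\ell']$ and satisfies (5.1) there. Let $G_0$ solve $G_0'=G_0C_0$ with $G_0(0)=I$. We claim that

$$\sup\|T_c\|\ge bh''(\ell')\|G_0(\ell')Q\|,\qquad \sup\|U_c-I\|\ge\|G_0(\ell')W(\ell')-I\|. \tag{5.12}$$

Take a partition of $[0,\ell']$ and put $C=\varphi C_0$, where $\varphi$ is admissible and $0\le\varphi\le1$. By convexity, $C$ satisfies (5.1). If the partition is fine, then $\kappa(C)$ is small and (5.2) holds. We can also choose the partition and $\varphi$ so that $C$ is as close to $C_0$ in $L^1$ as we wish, and then $G(\ell')$ is close to $G_0(\ell')$. Proposition 5.1, applied with $\ell'$ in place of $\ell$, gives (5.12).

When $k=1$, condition (5.2) always holds. We may then take $K=1$ with $t_1$ small, so two pieces suffice.

To prove (i), let $Q=S$ be the lower shift matrix of size $n$, and take

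$$C_0=2bg'SW^{-1}.$$

Then $-bg'S+C_0W=bg'S$, so (5.1) holds. Moreover $G_0=W^{-2}$, and hence

$$G_0Q=\sum_{j\ge1}j(bg)^{j-1}S^j,\qquad G_0W-I=\sum_{j\ge1}(bg)^jS^j .$$

For non-negative coefficients $a_j$, testing on the vector $n^{-1/2}(1,\dots,1)$ gives

$$\Big\|\sum_ja_jS^j\Big\|\ge\sum_{j<n}a_j\Big(1-\frac jn\Big),$$

and the right-hand side tends to $\sum_ja_j$ as $n\to\infty$. Let $n\to\infty$, then $b\to1$, and then $\ell'\to\ell$ in (5.12). We obtain

$$\sup\|T_c\|\ge\frac{h''(\ell)}{(1-g(\ell))^2},\qquad \sup\|U_c-I\|\ge\frac{g(\ell)}{1-g(\ell)}.$$

These are the values stated in (i).

The first assertion of (ii) follows by letting the length in (i) increase to $u_*$.

For the second assertion, let $n=2$ and $Q=\operatorname{diag}(\theta,0)$. Since $g(\ell)>1$, we can choose $\theta,b\in(0,1)$ so that $\theta bg(t_*)=1$ for some $t_*<\ell$. On $[0,\ell']$, where $\ell'<t_*$, take

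$$C_0=\frac{\sqrt{1-\theta^2}\;bg'}{1-\theta bg}\,S .$$

The only non-zero column of $-bg'Q+C_0W$ is $bg'\,(-\theta,\sqrt{1-\theta^2})^{\mathsf T}$, so (5.1) holds. Since $S^2=0$,

$$G_0(\ell')=I-\frac{\sqrt{1-\theta^2}}{\theta}\log\big(1-\theta bg(\ell')\big)\,S .$$

Thus $\|G_0(\ell')Q\|\to\infty$ as $\ell'\uparrow t_*$. All these examples have dimension $n+2=4$. □

Beyond the threshold, even a change of the constant $\gamma$ cannot repair the loss.

**COROLLARY 5.1** Let $k\ge1$ and $u_*<\gamma r<1$. There are a field on a complete four-dimensional manifold and an integer $j$ with the following property. The field satisfies the $k$-piece γ-condition in $\mathbf B(q_0,r)$, but it fails the $j$-piece $\gamma'$-condition there for every $\gamma'\le1/r$.

*Proof.* Fix $\ell$ with $u_*/\gamma<\ell<r$. Any of these $\gamma'$-conditions would give $\|T_c\|\le2r^{-1}(1-\ell/r)^{-3}$ on $j$-piece geodesics of length at most $\ell$. Theorem 5.1(ii) provides a field and a broken geodesic exceeding this bound. □

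The inequality $\|U_c-I\|<1$ is the standard criterion for the transported inverse of $\mathrm DX(q_0)$ to be a contractive approximate inverse of $\mathrm DX(q)$. Its range can be read off exactly.

**COROLLARY 5.2** Let $u_*\le\gamma r<1$. For every finite $k$, the largest $\rho$ such that the $k$-piece γ-condition in $\mathbf B(q_0,r)$ always implies $\|U_c-I\|<1$ on broken geodesics with $\gamma l(c)<\rho$ is

$$\rho=1-\sqrt{2/3}=0.1835\ldots.$$

If the conditions hold for all $k$ together, the inequality holds whenever $\gamma l(c)<u_*=0.2928\ldots$.

*Proof.* The equation $u(2-u)=\psi(u)$ has smallest root $1-\sqrt{2/3}$, so the first assertion follows from Theorem 5.1(i). For the second, (1.1) and (2.2) give $\|U_c-I\|\le g(l(c))$. □

**REMARK 5.1** Some ill-conditioning in the examples is unavoidable. Comparing $c$ with a minimizing geodesic having the same endpoint shows that, under the one-piece condition, $\|T_c\|\le\|A\|\,\|A^{-1}\|\,h''(l(c))$ whenever $l(c)<r$.

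## 6. Application to Newton's method

Newton's method for $X$, started at $p_0=q_0$, is

$$p_{n+1}=\exp_{p_n}(v_n),\qquad v_n=-\mathrm DX(p_n)^{-1}X(p_n). \tag{6.1}$$

Let $\beta=\|v_0\|>0$, and suppose that $\alpha=\beta\gamma\le3-2\sqrt2$. We use the following facts about $h$ (Wang, 1999; Li & Wang, 2006, Proposition 4.1 and Lemma 4.1). Its smallest zero is

$$r_1=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma}\le\frac{u_*}{\gamma}.$$

The sequence defined by $t_0=0$ and $t_{n+1}=t_n-h(t_n)/h'(t_n)$ increases strictly to $r_1$. If $\alpha<3-2\sqrt2$, then

$$t_{n+1}-t_n\le\mu^{2^n-1}\beta,\qquad \mu=\frac{1-\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{1-\alpha+\sqrt{(1+\alpha)^2-8\alpha}}<1 .$$

By Theorem 5.1, deducing a two-piece bound from the one-piece condition and inserting it into Theorem 1.1 would cost the factor $h'^{-2}$. The following proof avoids this by measuring each residual against the derivative at the new iterate.

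**THEOREM 6.1** Suppose that $\alpha\le3-2\sqrt2$ and that $X$ satisfies the one-piece γ-condition at $p_0$ in $\mathbf B(p_0,r_1)$. Then (6.1) is well defined and converges to a zero $p^*$ of $X$, with

$$\|v_n\|\le t_{n+1}-t_n,\qquad d(p_n,p^*)\le r_1-t_n\qquad(n\ge0).$$

If $\alpha<3-2\sqrt2$, then $d(p_{n+1},p_n)\le\mu^{2^n-1}\beta$.

*Proof.* We show by induction that $d(p_0,p_n)\le t_n$ and $\|v_n\|\le t_{n+1}-t_n$. Both hold for $n=0$.

Assume them for $n$. Put $v=v_n/(t_{n+1}-t_n)$ and

$$c(s)=\exp_{p_n}((s-t_n)v),\qquad t_n\le s\le t_{n+1}.$$

Then $\|c'\|\le1$ and $d(p_0,c(s))\le s<r_1$. In particular, $d(p_0,p_{n+1})\le t_{n+1}$, and $\mathrm DX(p_{n+1})$ is invertible by Lemma 3.1.

Since $X(p_n)=-B(t_n)v_n$, the identities (2.2) give

$$\Pi(t_{n+1})X(p_{n+1})=\int_{t_n}^{t_{n+1}}\big(B(s)-B(t_n)\big)v\,\mathrm ds=\int_{t_n}^{t_{n+1}}(t_{n+1}-s)B'(s)v\,\mathrm ds .$$

By Lemma 3.2,

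$$\|B(t_{n+1})^{-1}B'(s)\|\le\frac{h'(s)}{h'(t_{n+1})}\,\omega(s)=\frac{h''(s)}{|h'(t_{n+1})|}.$$

Taylor's formula for $h$ and the definition of $t_{n+1}$ now yield

$$\|v_{n+1}\|\le\frac1{|h'(t_{n+1})|}\int_{t_n}^{t_{n+1}}(t_{n+1}-s)h''(s)\,\mathrm ds=\frac{h(t_{n+1})}{|h'(t_{n+1})|}=t_{n+2}-t_{n+1}.$$

This completes the induction.

Since $d(p_{n+1},p_n)\le\|v_n\|$, the sequence converges to a point $p^*$, and the stated estimates follow. Finally, $X(p_n)=-\mathrm DX(p_n)v_n\to0$, so $X(p^*)=0$. □

## 7. Conclusion

In every dimension at least two, each additional piece strictly strengthens the γ-condition. Over manifolds of all dimensions, however, every finite level gives the same optimal bound (1.2) along arbitrary broken geodesics, and the lowest level already suffices for the α-theorem. We have not determined the supremum in (1.2) in a fixed dimension below the threshold, nor the exact loss between the consecutive levels $k$ and $k+1$ when $k\ge2$.
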